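\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\bP}{\overline{\mathbb{P}}}
\title{Local acceleration of adaptive factored gradient descent by random errors in the distance estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This note starts from Qiao [1], who adds to the step size of factored gradient descent (FGD) a multiple of an estimated squared distance to the solution divided by the squared gradient norm. Whether this improves the order of convergence was left open. We show that the answer depends on the errors of the estimate. Let $\tau$ be the condition number of the target matrix, and start in the usual local basin. With exact distances, the method can need $\Omega(\tau\log(1/\varepsilon))$ iterations, like FGD. With independent errors, uniform on the range allowed in [1], it solves matrix factorization of any fixed rank in $o(\tau)\log(1/\varepsilon)$ expected iterations. For rank two the sharp order is $\sqrt\tau\log(1/\varepsilon)$. The upper bounds come from a theorem for losses whose Hessian in the factor has finitely many fixed clusters of outliers above a sufficiently small bulk. We also give a variant that stores one number and needs no distance oracle. Its local asymptotic rate is almost surely of accelerated order on every $C^3$ function satisfying the regularity condition, whatever the spectrum.
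\end{abstract}

\section{Introduction}
Consider the problem
$$\min_{X\succeq0}f(X),$$
whose solution $X^*=U^*U^{*T}$ has rank $r$. FGD [2] applies gradient descent to
$$g(U)=f(UU^T),\qquad U\in\R^{n\times r}.$$
Let $\kappa$ and $\tau$ be the condition numbers of $f$ and $X^*$. From a good starting point, FGD reduces the distance to the solutions by a factor $\varepsilon$ in $O(\kappa\tau\log(1/\varepsilon))$ iterations.

The proof bounds the next squared distance by a quadratic in the step size. Qiao [1] takes the minimizer of that quadratic as the step, and allows a relative error of one half in the squared distance that it requires. The method beats FGD in the experiments of [1]. Its guaranteed rate, however, has the same order as that of FGD unless very long steps occur often, and [1] leaves open whether they do.

We show that random errors in the estimate force long steps to occur. The contributions are as follows.
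\begin{enumerate}
\item Let the errors be independent and uniform. Suppose that the normalized Hessian spectrum lies within $\delta\ge1/(\kappa\tau)$ of zero and a fixed finite set, and that $\nabla^2f$ is nearly constant near $X^*$. For small $\delta$, the algorithm of [1] needs $O(\kappa\tau\sqrt\delta\log(1/\varepsilon))$ expected iterations from every point of the basin, with an absolute constant. For matrix factorization, the factor $\tau$ of FGD becomes $o(\tau)$ at every fixed rank and $O(\sqrt\tau)$ at rank two.
\item At rank two, the order $\sqrt\tau$ is sharp for this algorithm. Without the errors, the worst-case order is $\tau$.
\item A scalar recursion can replace the distance oracle. The resulting method has an accelerated asymptotic rate for every spectrum, on any $C^3$ function that satisfies the regularity condition.
\end{enumerate}

\subsection{Comparison with existing results}
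The accelerated factored methods [3, 4] use momentum. ScaledGD [5] changes the search direction and removes the dependence on $\tau$, so its bound is better than ours. Designed sequences of long and short steps help on separable multiscale problems [6] and under fourth-order growth [7]. On quadratics, Chebyshev steps [8] and steps with arcsine-distributed reciprocals [9, 10] give the square-root rate. Altschuler and Parrilo [11] extend the latter result to separable convex functions. In all of these methods the speed-up is built into the design. The rule of [1] only optimizes a one-step bound. It has no memory and no schedule, and it decreases the distance at every step.

Closest in spirit is the work on irregular gradient iterations. Raydan and Svaiter [12] observed that random relaxation speeds up steepest descent, and van den Doel and Ascher [13] related fast gradient methods to chaos. He et al.\ [14] proved that the classical rates of the Polyak step are tight, and that rounding errors drive the iterates away from a worst-case orbit. Instability of one slow orbit does not give a rate. We classify all stationary regimes of the limiting dynamics and derive iteration bounds for the nonconvex problem.

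Several tools are borrowed. The study of normalized gradients goes back to Akaike [15]. The preservation of Cauchy laws by Boole's map is classical [16]. Comparing growth rates of rare coordinates under boundary invariant laws is a method of stochastic population dynamics [17]. Lemma 1 is a version of the regularity inequality of [2].

\subsection{Roadmap}
Section 2 fixes notation and assumptions, and Section 3 describes the algorithms. Section 4 states the theorems. Section 5 explains their mechanism and limits. Section 6 proves the upper bounds, Section 7 proves the lower bounds on a test problem, and Section 8 concludes.

\section{Preliminaries}
We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm and $|\cdot|$ for the Euclidean norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. Subscripts indicate other dependence.

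The function $f$ is $C^2$ on symmetric $n\times n$ matrices and satisfies
$$m\|Z\|^2\le\nabla^2f(X)[Z,Z]\le M\|Z\|^2$$
for all symmetric $X,Z$ of rank at most $4r$, where $m>0$. We assume that $\nabla f(X^*)=0$ and that $X^*=U^*U^{*T}$ has nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_r>0$. This covers noiseless matrix sensing under restricted isometry. It also covers \emph{matrix factorization}, where $f(X)=\frac12\|X-X^*\|^2$. Put
$$\kappa=M/m,\qquad\tau=\sigma_1/\sigma_r,\qquad K=\kappa\tau,$$
$$G(U)=\nabla f(UU^T)U=\tfrac12\nabla g(U),\qquad \mathrm{DIST}(U,U^*)=\min_{R^TR=I}\|U-U^*R\|.$$
Let $H$ be the derivative of $G$ at $U^*$. It is self-adjoint, and
$$\langle HW,W\rangle=\tfrac12\nabla^2f(X^*)[Z,Z],\qquad Z=U^*W^T+WU^{*T}.$$
Its spectrum therefore lies in $[0,2M\sigma_1]$.

Let $\Lambda\subset(0,2]$ be finite and nonempty, and let $\delta\ge1/K$. We call the problem \emph{$(\Lambda,\delta)$-gapped} if:
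\begin{enumerate}
\item[(i)] every eigenvalue of $H/(M\sigma_1)$ is within $\delta$ of $\{0\}\cup\Lambda$;
\item[(ii)] $\|\nabla^2f(X)-\nabla^2f(X^*)\|_2\le\delta M$ whenever $\|X-X^*\|\le\sigma_1/K$.
\end{enumerate}
Condition (ii) is automatic for quadratic $f$. Multiplicities are unrestricted, and so is the \emph{bulk} of eigenvalues in $[0,\delta]$.

A Cauchy variable $z$ of scale $s$ has density $s/(\pi(s^2+z^2))$. This is the harmonic measure of the upper half-plane at $\mathrm{i}s$. The Poisson formula gives two standard facts:
\begin{align}
&az-b/z\text{ is Cauchy of scale }as+b/s&&(a,b>0),\label{boole}\\
&\E\log|z-w|=\log|\mathrm{i}s-w|&&(\operatorname{Im}w\le0).\label{poisson}
\end{align}

\section{Adaptive Gradient Descent}
Write $X_k=U_kU_k^T$, $G_k=G(U_k)$ and $D_k=\mathrm{DIST}(U_k,U^*)$. Let $P_k$ be the orthogonal projection onto the column space of $U_k$. The algorithm of [1] is
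\begin{equation}\label{rule}
U_{k+1}=U_k-\eta_kG_k,\qquad \eta_k=\alpha_k+\frac{3m\sigma_r\,\xi_kD_k^2}{20\|G_k\|^2},
\end{equation}
where
$$\alpha_k=\frac1{20(M\|X_k\|_2+\|\nabla f(X_k)P_k\|_2)}.$$
Here $\xi_kD_k^2$ is the estimate of $D_k^2$, and [1] permits any $\xi_k\in[\frac12,\frac32]$. The estimates are \emph{exact} if $\xi_k=1$. They are \emph{noisy} if the $\xi_k$ are independent and uniform on $[\frac12,\frac32]$. We use the initialization condition of [1]:
\begin{equation}\label{init}
0<D_0\le\frac{\sqrt{\sigma_r}}{100K}.
\end{equation}
For $0<\varepsilon\le\frac12$, let $T_\varepsilon$ be the first $k$ with $D_k\le\varepsilon D_0$.

Our second algorithm applies to a general function $\varphi:\R^p\to\R$. Let $\mathcal S$ be a nonempty closed set and let $D(x)$ be the distance from $x$ to $\mathcal S$. The \emph{regularity condition} with constants $A,B,\rho>0$ says that
\begin{equation}\label{rc}
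\langle\nabla\varphi(x),x-\bar x\rangle\ge A|\nabla\varphi(x)|^2+BD(x)^2
\end{equation}
whenever $D(x)\le\rho$ and $\bar x$ is a nearest point of $\mathcal S$. Set $\alpha=A/10$ and $\beta=B/2$, choose $\hat D_0>0$, and draw independent $\xi_k$ uniformly from $[\frac12,\frac32]$. The iteration is
\begin{equation}\label{free}
\begin{gathered}
s_k=\alpha+\frac{\beta\xi_k\hat D_k^2}{|\nabla\varphi(x_k)|^2},\\
x_{k+1}=x_k-\frac{s_k}{1+\beta s_k}\nabla\varphi(x_k),\qquad
\hat D_{k+1}=\frac{\hat D_k}{1+\beta s_k}.
\end{gathered}
\end{equation}
It stops if the gradient vanishes. It uses neither true distances nor function values.

\section{Theorems}
\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. For every finite nonempty $\Lambda\subset(0,2]$ there is $\delta_0(\Lambda)>0$ such that, on every $(\Lambda,\delta)$-gapped problem with $\delta\le\delta_0(\Lambda)$, algorithm \eqref{rule} with noisy estimates satisfies
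$$\E T_\varepsilon\le CK\sqrt\delta\,\log(1/\varepsilon)$$
from every starting point obeying \eqref{init}.
\end{thm}

\begin{cor}\label{mf}
Consider matrix factorization, with noisy estimates and under \eqref{init}.
\begin{enumerate}
\item[(a)] If $r=2$, then $\E T_\varepsilon\le C\sqrt\tau\log(1/\varepsilon)$ for every $n$ and $X^*$.
\item[(b)] Fix a finite nonempty $\Sigma\subset(0,1]$ and $b\ge1$. Suppose that each $i$ has $\sigma_i/\sigma_1\in\Sigma$ or $\sigma_i\le b\sigma_r$. If $\tau\ge\tau_0(\Sigma,b)$, then $\E T_\varepsilon\le C\sqrt{b\tau}\log(1/\varepsilon)$, whatever $n$ and $r$ are.
\item[(c)] For each $r$ there is a function $\epsilon_r(\tau)$, tending to $0$ as $\tau\to\infty$, such that $\E T_\varepsilon\le\epsilon_r(\tau)\,\tau\log(1/\varepsilon)$ for every $n$ and every $X^*$ of rank $r$.
\end{enumerate}
\end{cor}

\begin{thm}\label{lower}
Consider matrix factorization with $X^*=\operatorname{diag}(1,1/\tau)$ and $\tau$ sufficiently large.
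\begin{enumerate}
\item[(a)] With exact estimates, some starting point obeying \eqref{init} has $T_\varepsilon\ge c\tau\log(1/\varepsilon)$ for all $\varepsilon\le\frac12$.
\item[(b)] With noisy estimates, some such point has $\E T_\varepsilon\ge c\sqrt\tau\log(1/\varepsilon)$ for all $\varepsilon\le\frac12$.
\end{enumerate}
\end{thm}

\begin{thm}\label{general}
Let $\varphi$ be $C^3$ and satisfy \eqref{rc}. Run \eqref{free} from $x_0\notin\mathcal S$ with $D(x_0)^2+3\hat D_0^2\le\rho^2$. Then every step multiplies $D(x_k)^2+3\hat D_k^2$ by at most $1-AB/41$. Almost surely, either the method stops in $\mathcal S$ or
$$\limsup_{k\to\infty}\frac1k\log D(x_k)\le-\frac{\sqrt{AB}}5 .$$
\end{thm}

If $f$ is $C^3$, Lemma 1 lets us apply Theorem \ref{general} to $\varphi=g/2$ with $A=0.24/(M\sigma_1)$, $B=0.48m\sigma_r$ and $\rho=\sqrt{\sigma_r}/(100K)$. The asymptotic contraction factor is then at most $\exp(-1/(15\sqrt{\kappa\tau}))$, for every rank and spectrum.

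\section{Analysis}
This section gives the idea of the proofs. Rescale the gradient to a vector $y$ so that the step, in units of the short step $\alpha_k$, is about $h=1+\xi/|y|^2$. Suppose first that $y$ lies along one outlying eigenvector, with rescaled eigenvalue $\lambda$. Since the distance changes slowly, the iteration is close to Boole's map
$$y\mapsto(1-\lambda)y-\xi\lambda/y .$$
Its stationary law is a mixture of Cauchy laws. Hence $h>t$ has frequency of order $t^{-1/2}$. The bulk can cut this tail off near $t=1/\delta$, which leaves a mean step of order $\delta^{-1/2}$.

The difficulty is that a very long step requires all outlying components to be small together. One step can cancel only one of them. If two stayed comparable, the heavy tail would be lost. Noise prevents this. When one component drives the dynamics, the growth rate of a small component is a strictly concave function of its eigenvalue. This function vanishes at zero and at the driving eigenvalue, so all higher components decay. We use this to show that every stationary regime has just one component.

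The results have limits. They are local, and they are proved for uniform errors. The threshold $\delta_0(\Lambda)$ comes from compactness and is not explicit. We do not prove a finite-time $\sqrt K$ bound for arbitrary spectra: Theorem \ref{main} gives that order when $\delta=O(1/K)$, and Theorem \ref{general} does not bound the time before its faster rate appears.

\section{Proof}
Algorithm \eqref{rule} is equivariant under rescaling of $f$ and $X$. For this algorithm we therefore take $M=\sigma_1=1$, and write $\mu=m\sigma_r=1/K$. Let $\mathcal F_k$ be generated by $\xi_0,\dots,\xi_{k-1}$. We begin with three lemmas.

\begin{lem}
Suppose that $0<D_k\le\sqrt{\sigma_r}\mu/100$. Let $V_k=U^*R_k$ be a nearest solution and put $\Delta_k=U_k-V_k$. Then
\begin{equation}\label{rcf}
\langle G_k,\Delta_k\rangle\ge0.24\|G_k\|^2+0.48\mu D_k^2,\qquad|20\alpha_k-1|\le\mu/20 .
\end{equation}
For every $\xi_k\in[\frac12,\frac32]$,
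\begin{equation}\label{descent}
\tfrac14D_k^2\le D_{k+1}^2\le\|U_{k+1}-V_k\|^2\le D_k^2-\eta_k\langle G_k,\Delta_k\rangle\le(1-\tfrac\mu{50})D_k^2 .
\end{equation}
\end{lem}
\begin{proof}
Drop the index $k$. Put
$$E=X-X^*,\qquad\mathcal B=\int_0^1\nabla^2f(X^*+tE)\,dt,\qquad e=\mathcal B[E,E].$$
If $Z$ is symmetric of rank at most $2r$, then $\mathcal B$ is positive on the span of $E$ and $Z$. Thus
\begin{equation}\label{cs}
|\langle\nabla f(X),Z\rangle|=|\mathcal B[E,Z]|\le\sqrt{e\,\mathcal B[Z,Z]}\le\sqrt e\,\|Z\| .
\end{equation}
Taking $Z=(UW^T+WU^T)/2$ with $\|W\|=1$ gives $\|G\|\le1.01\sqrt e$.

Optimality of $R$ makes $V^T\Delta$ symmetric, so $\|V\Delta^T+\Delta V^T\|^2\ge2\sigma_rD^2$. Since $E=V\Delta^T+\Delta V^T+\Delta\Delta^T$, we get
$$1.4\sqrt{\sigma_r}D\le\|E\|\le2.01D,\qquad e\ge1.96\mu D^2,\qquad D^2\le\sqrt e/140 .$$
By \eqref{cs},
\begin{equation}\label{energy}
\langle G,\Delta\rangle=\tfrac12\langle\nabla f(X),E+\Delta\Delta^T\rangle\ge0.49e .
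\end{equation}
This proves the first part of \eqref{rcf}. The second holds because $|\|X\|_2-1|$ and $\|\nabla f(X)\|_2$ are both at most $\|E\|\le0.0201\mu$.

It follows that $\eta\|G\|^2\le\frac12\langle G,\Delta\rangle$. Expanding $\|\Delta-\eta G\|^2$ gives the upper bounds in \eqref{descent}. Also $\eta\|G\|\le D/2$, which gives the lower bound.
\end{proof}

In particular, \eqref{init} is preserved and $T_\varepsilon\le CK\log(1/\varepsilon)$ on every run.

Now let the problem be $(\Lambda,\delta)$-gapped, with $\delta$ so small that the $\delta$-neighborhoods of the points of $\{0\}\cup\Lambda$ are disjoint. Write these points as $20\lambda_i$, where
$$0=\lambda_0<\lambda_1<\dots<\lambda_d\le1/10 .$$
Let $\Pi_0,\dots,\Pi_d$ be the corresponding spectral projections of $H$. Define
$$y_{k,i}=\frac{\|\Pi_i(G_kR_k^T)\|}{\sqrt{3\mu}\,D_k},\qquad\gamma_k=\frac{D_k}{D_{k+1}}\in[1,2],$$
$$h_k=20\eta_k=20\alpha_k+\frac{\xi_k}{|y_k|^2},\qquad\pi_k=(1+|y_k|^{-2})(\delta+y_{k,0}^2).$$
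By \eqref{rcf}, $0<|y_k|\le C\sqrt K$ and $h_k|y_k|\ge1$.

\begin{lem}
For $0\le i\le d$,
\begin{equation}\label{rec}
\bigl|\,y_{k+1,i}-\gamma_k|1-\lambda_ih_k|\,y_{k,i}\bigr|\le C\delta h_k|y_k| .
\end{equation}
Moreover,
\begin{equation}\label{progress}
D_{k+1}^2\le(1-c\mu\pi_k/\delta)D_k^2 .
\end{equation}
\end{lem}
\begin{proof}
Let $H_k$ be the derivative of $G$ at $V_k$, so that $H_k(WR_k)=(HW)R_k$. At a general point $U$, the derivative of $G$ is self-adjoint with quadratic form
$$\tfrac12\nabla^2f(UU^T)[Z,Z]+\langle\nabla f(UU^T),WW^T\rangle,\qquad Z=UW^T+WU^T .$$
Suppose that $\|U-V_k\|\le D_k$. By (ii) and $D_k\le\delta$, this derivative is within $C\delta$ of $H_k$. By \eqref{descent}, this applies along the segment from $U_k$ to $U_{k+1}$. Hence
$$\|G_{k+1}-(I-\eta_kH_k)G_k\|\le C\delta\eta_k\|G_k\|,\qquad\|G_{k+1}\|\le C\eta_k\|G_k\| .$$
Also $\|V_{k+1}-V_k\|\le2D_k$, so $\|R_{k+1}-R_k\|\le2D_k/\sqrt{\sigma_r}\le\delta$. Therefore
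$$\|G_{k+1}R_{k+1}^T-(I-\eta_kH)(G_kR_k^T)\|\le C\delta\eta_k\|G_k\| .$$
Applying $\Pi_i$ and using (i) gives \eqref{rec}.

Next let $\|W\|=1$ with $WR_k^T$ in the range of $\Pi_0$, and put $Z=U_kW^T+WU_k^T$. As above,
$$\mathcal B[Z,Z]\le2\langle H_kW,W\rangle+C\delta\le C\delta .$$
So \eqref{cs} and \eqref{energy} give $\|\Pi_0(G_kR_k^T)\|^2\le C\delta\langle G_k,\Delta_k\rangle$. Together with \eqref{rcf}, this yields
$$\langle G_k,\Delta_k\rangle\ge c\mu D_k^2(1+y_{k,0}^2/\delta).$$
Since $\eta_k\ge c(1+|y_k|^{-2})$, \eqref{progress} follows from \eqref{descent}.
\end{proof}

\begin{lem}
Let $h=a+\xi q$, where $0.9\le a\le1.1$, $q>0$ and $\xi$ is uniform on $[\frac12,\frac32]$. If $0<\lambda\le\theta\le\frac15$, then for every $\ell>0$,
$$\PP(|1/h-\theta|\le\ell)+\PP(|1-\theta h|\le\ell)\le C_\lambda\ell .$$
\end{lem}
\begin{proof}
We may assume $\ell\le\lambda/2$. Each event then confines $h$ to an interval of length at most $C_\lambda\ell$ inside $[5/2,\infty)$. Such values are possible only if $q\ge0.9$. In that case the density of $h$ is at most $2$.
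\end{proof}

\subsection{The limiting chain}
Fix $0<\lambda_1<\dots<\lambda_d\le1/10$. On $\mathcal Y=[0,\infty)^d\setminus\{0\}$ consider the Markov chain $Y_{k+1}=F(Y_k,\xi_k)$, where
\begin{equation}\label{chain}
F_i(y,\xi)=|1-\lambda_ih|\,y_i,\qquad h=1+\xi/|y|^2 .
\end{equation}
Almost surely, the set of nonzero coordinates never changes. With $b_i=\lambda_i/(1-\lambda_i)$ we have
\begin{equation}\label{factor}
1-\lambda_ih=(1-\lambda_i)(1-\xi b_i/|y|^2).
\end{equation}

\begin{lem}
Every invariant probability law of \eqref{chain} is a mixture of laws $\nu_1,\dots,\nu_d$ with the following properties.
\begin{enumerate}
\item[(a)] The law $\nu_j$ is carried by the $j$th coordinate axis. Under $\nu_j$, $|Y|$ is distributed as the absolute value of a Cauchy variable with a random scale in $[\sqrt{1/2},\sqrt{3/2}]$.
\item[(b)] The number $\phi_j(\lambda_i)=\E_{\nu_j}\log|1-\lambda_ih|$ is positive for $i<j$, zero for $i=j$, and negative for $i>j$.
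\end{enumerate}
\end{lem}
\begin{proof}
\emph{Step 1: the laws $\nu_j$.} On axis $j$, the chain is the absolute value of the recursion $z'=(1-\lambda_j)z-\xi\lambda_j/z$. Given $\xi$, \eqref{boole} shows that a Cauchy scale $s$ becomes
$$s'=(1-\lambda_j)s+\xi\lambda_j/s .$$
For $s\in[\sqrt{1/2},\sqrt{3/2}]$, this expression increases in both $s$ and $\xi$, and it fixes $s=\sqrt\xi$. So this compact interval is invariant, and the scale chain has a stationary law on it. Let $S$ have this law, independently of $\xi$. The Cauchy mixture with scale $S$ defines an invariant law $\nu_j$ satisfying (a).

For $0\le t\le1/10$, factor $(1-t)z^2-\xi t$ and apply \eqref{poisson}. This gives
$$\phi_j(t):=\E_{\nu_j}\log|1-th|=\E\log\bigl(1+t(\xi/S^2-1)\bigr).$$
Since $\xi\ne S^2$ almost surely, $\phi_j$ is strictly concave. Also $\phi_j(0)=0$ and $\phi_j(\lambda_j)=\E\log(S'/S)=0$. This proves (b).

\emph{Step 2: steering.} Let $j$ and $l$ be the smallest and largest indices of the nonzero coordinates of $y$, and put $t=|y|^2/b_l$. We claim that finitely many admissible values of $\xi$ bring $t$ into $(\frac12,\frac32)$ without cancelling a coordinate.

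While $t\le\frac12$, choose $\xi\in[1.4,1.5]$, avoiding the finitely many cancelling values. By \eqref{factor}, $y_l$ grows by a factor of at least $1.6$. So eventually $t>\frac12$. While $t\ge\frac32$, choose $\xi=\frac12$. The multipliers of the nonzero coordinates then lie between $0.9(1-1/(2t))$ and $1-\lambda_1$. Consequently
$$0.54\le0.81\,t\Bigl(1-\frac1{2t}\Bigr)^2\le t'\le(1-\lambda_1)^2t .$$
Thus $t$ decreases into $(\frac12,\frac32)$ and cannot jump over it. This proves the claim.

If $l>j$, the choice $\xi=t$ now cancels coordinate $l$ and no other. Repeating the procedure leads to a nonzero point of axis $j$. By continuity, the random chain reaches each neighborhood of that point with positive probability.

\emph{Step 3: uniqueness on an axis.} By Step 2, any invariant law on axis $j$ gives positive mass to a compact subset of $\{\frac12<|y|^2/b_j<\frac32\}$. By \eqref{factor}, one more step shows that the law dominates a positive multiple of Lebesgue measure on some interval $(0,\epsilon)$. So no two invariant laws on the axis are mutually singular. If two were distinct, the positive and negative parts of their difference would be invariant and mutually singular. Hence $\nu_j$ is unique, and therefore ergodic.

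\emph{Step 4: axis $j$ attracts the higher coordinates.} Let $z_k>0$ be the chain on axis $j$, with steps $\tilde h_k$. Put
$$\Theta_k=\sum_{i>j}\prod_{l<k}\Bigl(\frac{1-\lambda_i\tilde h_l}{1-\lambda_j\tilde h_l}\Bigr)^2,\qquad\Theta=\sum_{k\ge0}\Theta_k .$$
Under $\nu_j$, the ergodic theorem and (b) give $\Theta<\infty$ almost surely.

Let $z_0$ range over a compact subset of $(0,\infty)$. The law of $z_1$ has bounded support and bounded density, uniformly in $z_0$, so it is at most a constant times $\nu_j$. The factors with $l=0$ are uniformly tight by Lemma 3. Hence there is $\Gamma$ with $\PP(\Theta>\Gamma)\le\frac14$ for all these $z_0$.

Now start the full chain with $Y_{0,i}=0$ for $i<j$ and $Y_{0,j}=z_0$. Put $u_k=\sum_{i>j}Y_{k,i}^2/Y_{k,j}^2$. Couple its steps maximally with the $\tilde h_k$ until they first differ. Up to that time,
$$|Y_k|^2=z_k^2(1+u_k),\qquad u_k\le u_0\Theta_k .$$
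The two uniform laws of the next step are within $\frac32u_k$ in total variation. So the probability that the coupling fails at a time $k$ with $\sum_{l\le k}\Theta_l\le\Gamma$ is at most $\frac32u_0\Gamma$. If $u_0\le1/(6\Gamma)$, then with probability at least $\frac12$ the coupling never fails and $u_k\to0$.

\emph{Step 5: no mass off the axes.} Suppose that an invariant law gives mass to the complement of the axes. Condition on a set of nonzero coordinates that has at least two elements and positive probability. The resulting law is still invariant. Let $j$ be the least element of the set. By Steps 2 and 4, $u_k\to0$ with some probability $p_0>0$. Stationarity then gives $\PP(u_0<\epsilon)\ge p_0$ for every $\epsilon>0$. This contradicts $u_0>0$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Let $T=T_{1/2}$. The algorithm is Markov and preserves \eqref{init}. It is therefore enough to prove $\E T\le C_0K\sqrt\delta$ for small $\delta$, where $C_0\ge1$ is an absolute constant chosen at the end.

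Suppose that this fails for some $\Lambda$. Then there is a sequence of problems and starting points with
\begin{equation}\label{contra}
\delta\to0,\qquad\E T>C_0K\sqrt\delta\ge C_0\sqrt K\ge C_0/\sqrt\delta .
\end{equation}
All limits below are along this sequence or a subsequence. Define the occupation average
$$\bE Z_k=\frac1{\E T}\,\E\sum_{k<T}Z_k,$$
and let $\bP$ be the associated probability. Replacing $k$ by $k+1$ changes the $\bP$-probability of an event by at most $1/\E T\le\sqrt\delta/C_0$. Since $\{k<T\}\in\mathcal F_k$, under $\bP$ the variable $\xi_k$ is uniform and independent of the current state.

By \eqref{progress} and $D_T\ge D_0/4$, we have $\sum_{k<T}\pi_k\le C\delta K$ and $\sum_{k<T}\log\gamma_k\le\log4$. Hence
\begin{equation}\label{small}
\bE\pi_k\le C\sqrt\delta/C_0,\qquad\bE\log\gamma_k\to0 .
\end{equation}
In particular, $\bE y_{k,0}^2\to0$. We will contradict the first inequality.

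\medskip\noindent\emph{Step 1: moments.} We first show that
\begin{equation}\label{tail}
\bP(|y_k|\le\ell)\le C_\Lambda\ell\qquad(\ell>0).
\end{equation}
For $\ell\le\sqrt\delta$, this follows from $\pi_k\ge\delta/|y_k|^2$ and \eqref{small}.

Let $\ell>\sqrt\delta$. The event $y_{k,0}>|y_k|/2$ implies $\pi_k\ge\frac14$, so it has probability at most $C\ell$. Outside this event, some $i\ge1$, determined by $\mathcal F_k$, has $y_{k,i}\ge|y_k|/(2\sqrt d)$. By \eqref{rec} and $h_k|y_k|\ge1$, the inequality $|y_{k+1}|\le\ell$ then forces $|1/h_k-\lambda_i|\le C_\Lambda\ell$. Lemma 3 and a shift of the index prove \eqref{tail}.

For small $\delta$, \eqref{rec} also gives
$$|y_{k+1}|/\gamma_k\le(1-\lambda_1/2)|y_k|+y_{k,0}+C_\Lambda/|y_k| .$$
So $v_k=(|y_k|D_k/D_0)^{1/2}$ satisfies
$$v_{k+1}\le(1-\lambda_1/2)^{1/2}v_k+y_{k,0}^{1/2}+C_\Lambda|y_k|^{-1/2}.$$
Average this inequality, using $\bE v_{k+1}\ge\bE v_k-v_0/\E T$ and $v_0\le CK^{1/4}$. With \eqref{contra} and \eqref{tail}, we obtain
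\begin{equation}\label{moments}
\bE\bigl(|y_k|^{1/2}+|y_k|^{-1/2}\bigr)\le C_\Lambda .
\end{equation}

\medskip\noindent\emph{Step 2: a stationary limit.} Lemma 4 will show that all but one of the coordinates tend to zero. We need them to be smaller than $\sqrt\delta$, so we also record their exponents. Put $L=\log(1/\delta)$. For $1\le i\le d$, let $w_{k,i}$ be $L^{-1}\log y_{k,i}$ clipped to $[-1,1]$.

Write $\hat y_{k,i}=\max(y_{k,i},\delta)$. From \eqref{rec},
$$\frac{\hat y_{k+1,i}}{\hat y_{k,i}}\le Ch_k(1+|y_k|),\qquad
\frac{\hat y_{k,i}}{\hat y_{k+1,i}}\le\max\Bigl(1,\frac{1+Ch_k|y_k|}{|1-\lambda_ih_k|}\Bigr).$$
Hence \eqref{moments} and Lemma 3 give
\begin{equation}\label{ui}
\bE\bigl(L^2|w_{k+1}-w_k|^2\bigr)\le C_\Lambda .
\end{equation}

By \eqref{moments} and $\bE y_{k,0}^2\to0$, we may assume that $((y_{k,i})_{i\ge1},w_k,\xi_k)$ converges in law under $\bP$ to some $(Y,\omega,\xi)$ with $Y\in\mathcal Y$. The variable $\xi$ is uniform and independent of $(Y,\omega)$. By \eqref{rec}, \eqref{small}, \eqref{ui} and $20\alpha_k\to1$, the pair at time $k+1$ converges to $(F(Y,\xi),\omega)$. Shifting the index shows that this pair has the law of $(Y,\omega)$.

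Thus the conditional law of $Y$ given $\omega$ is almost surely invariant for \eqref{chain}. By Lemma 4, $Y$ lies on a random axis $J$, and its law given $(\omega,J)$ is $\nu_J$. Since $0<Y_J<\infty$, we have $\omega_J=0$.

\medskip\noindent\emph{Step 3: the other coordinates are polynomially small.} We claim that, for each $i$,
\begin{equation}\label{deep}
\omega_i\le-0.8\quad\text{almost surely on }\{J\ne i\}.
\end{equation}
Let $\Phi$ be smooth on $[-1,1]^d$, with $\partial_i\Phi(w)=0$ whenever $w_i\le-0.8$. By telescoping,
$$\bE\bigl[L(\Phi(w_{k+1})-\Phi(w_k))\bigr]=O(L/\E T)\to0 .$$
Expand the left side to first order. By \eqref{ui}, the remainder is $O(1/L)$. Where $\partial_i\Phi(w_k)\ne0$ we have $y_{k,i}\ge\delta^{0.8}$, so
$$y_{k+1,i}/y_{k,i}=\gamma_k|1-\lambda_ih_k|+O(\delta^{0.2}h_k|y_k|).$$
The variables $|y_k|$ and $|1-\lambda_ih_k|$ are tight in $(0,\infty)$. It follows that
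$$\partial_i\Phi(w_k)\bigl[L(w_{k+1,i}-w_{k,i})-\log|1-\lambda_ih_k|\bigr]\to0$$
in probability. Bound \eqref{ui} supplies uniform integrability, and therefore
\begin{equation}\label{balance}
\E\sum_{i=1}^d\partial_i\Phi(\omega)\,\phi_J(\lambda_i)=0 .
\end{equation}

Choose a smooth $\chi$ with $\chi'=0$ on $[-1,-0.8]$ and $\chi'>0$ on $(-0.8,1]$. Choose a smooth $\psi$ equal to $1$ on $[-1,-0.6]$ and to $0$ on $[-0.2,1]$. Assume \eqref{deep} for all indices below $i$, and take
$$\Phi(w)=\chi(w_i)\Bigl(2\prod_{l<i}\psi(w_l)-1\Bigr).$$
Almost surely, the bracket is constant near $\omega$. It equals $1$ if $J\ge i$ and $-1$ if $J<i$. By Lemma 4(b), identity \eqref{balance} becomes
$$\E\bigl[\chi'(\omega_i)\,|\phi_J(\lambda_i)|\bigr]=0 .$$
This proves \eqref{deep} for $i$, and the claim follows by induction.

\medskip\noindent\emph{Step 4: large progress is frequent.} Let $\mathcal G_j$ be the event
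$$\tfrac34<|y_k|^2/b_j<\tfrac54,\qquad w_{k,j}>-\tfrac34,\qquad w_{k,i}<-\tfrac34\quad(1\le i\le d,\ i\ne j).$$
These events are disjoint and are defined by open conditions. By Lemma 4(a), the density of $|Y|$ under $\nu_j$ is at least an absolute constant on $(0,1)$. So \eqref{deep} and the portmanteau theorem give
$$\liminf\bP(\mathcal G_j)\ge c\,\PP(J=j)\sqrt{b_j}.$$

On $\mathcal G_j$, for small $\delta$, the event $|\xi_k-|y_k|^2/b_j|\le\sqrt{\delta/b_j}$ has conditional probability $2\sqrt{\delta/b_j}$. When it occurs, \eqref{rec} and \eqref{factor} give
$$y_{k+1,j}\le3\sqrt\delta+C_\Lambda\delta,\qquad y_{k+1,i}\le C_\Lambda\delta^{3/4}\quad(i\ne0,j).$$
For small $\delta$ this implies $|y_{k+1}|^2\le10\delta+y_{k+1,0}^2$, and hence $\pi_{k+1}\ge\frac1{10}$. The factors $\sqrt{b_j}$ cancel, so summing over $j$ gives
$$\liminf\ \delta^{-1/2}\,\bP(\pi_{k+1}\ge\tfrac1{10})\ge c$$
with an absolute $c$. On the other hand, \eqref{small} and a shift of the index bound the left side by $C/C_0$. Taking $C_0>C/c$ gives a contradiction. \qed

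\subsection{Proof of Corollary \ref{mf}}
Here $\kappa=1$ and $HW=U^*W^TU^*+WU^{*T}U^*$. In singular vector coordinates,
$$(HW)_{ij}=\sigma_jW_{ij}+\sqrt{\sigma_i\sigma_j}\,W_{ji}\quad(i\le r),\qquad(HW)_{ij}=\sigma_jW_{ij}\quad(i>r).$$
So every eigenvalue has the form $0$, $\sigma_j$ or $\sigma_i+\sigma_j$.

For (b), apply Theorem \ref{main} with $\Lambda=\Sigma\cup(\Sigma+\Sigma)$ and $\delta=2b/\tau$. For large $\tau$, part (a) is the case $\Sigma=\{1\}$, $b=1$. For bounded $\tau$ it follows from \eqref{descent}.

If (c) failed, there would be a sequence of rank-$r$ problems with $\tau\to\infty$ along which $\E T_\varepsilon/(\tau\log(1/\varepsilon))$ stays away from zero. Pass to a subsequence on which every $\sigma_i/\sigma_1$ converges. Let $\Lambda$ consist of the nonzero limits and their pairwise sums. These problems are $(\Lambda,\delta)$-gapped with $\delta\to0$, which contradicts Theorem \ref{main}. \qed

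\subsection{Proof of Theorem \ref{general}}
In this subsection, constants may depend on the problem and the initial data. Write $D_k=D(x_k)$, $G_k=\nabla\varphi(x_k)$ and $\eta_k=s_k/(1+\beta s_k)$. Condition \eqref{rc} gives
$$BD(x)\le|\nabla\varphi(x)|\le D(x)/A\quad\text{for }D(x)\le\rho,\qquad AB\le\tfrac14 .$$

\emph{Step 1: the deterministic rate.} We have $\eta_k|G_k|^2\le\alpha|G_k|^2+\frac32\beta\hat D_k^2$ and $\hat D_{k+1}=(1-\beta\eta_k)\hat D_k$. By \eqref{rc},
$$D_{k+1}^2\le(1-2B\eta_k)D_k^2+\tfrac32\beta\eta_k\hat D_k^2,\qquad\hat D_{k+1}^2\le(1-\beta\eta_k)\hat D_k^2 .$$
So $D_k^2+3\hat D_k^2$ is multiplied by at most $1-\beta\eta_k/2\le1-AB/41$. In particular, $D_k\le\rho$ throughout. Since $\eta_k\le1/\beta$, we have $|x_{k+1}-x_k|\le CD_k$. The iterates therefore stay in a deterministic compact set and converge to a point of $\mathcal S$. From now on we consider runs that never stop.

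\emph{Step 2: the spectrum.} Let $x^*\in\mathcal S$, and let $v$ be a unit eigenvector of $\nabla^2\varphi(x^*)$ with eigenvalue $\lambda\ne0$. Put $x=x^*+tv$ with $t\downarrow0$, and let $\bar x$ be a nearest point of $\mathcal S$. The gradient vanishes at both $x^*$ and $\bar x$, and $|\bar x-x^*|\le2t$. Taylor expansion gives $\langle v,\bar x-x^*\rangle=O(t^2)$, and hence $D(x)=t+O(t^2)$. Dividing \eqref{rc} by $t^2$ and passing to the limit yields $\lambda\ge A\lambda^2+B$. Thus $\lambda\in[B,1/A]$.

Let $H_k=\nabla^2\varphi(\bar x_k)$, and let $N_k$ be $\alpha$ times the matrix absolute value of $H_k-\beta I$. Then $N_k$ is $\mathcal F_k$-measurable, has spectrum in $[\alpha\beta,1/10]$, and converges to some $N_\infty$.

\emph{Step 3: the normalized gradient.} Put $y_k=\sqrt{\alpha/\beta}\,G_k/\hat D_k$ and $h_k=s_k/\alpha=1+\xi_k/|y_k|^2$. Let $\bar H_k$ be the Hessian averaged along the step. Then
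$$y_{k+1}=(1+\beta s_k)(I-\eta_k\bar H_k)y_k=\bigl(I-h_k\alpha(\bar H_k-\beta I)\bigr)y_k .$$
We have $\bar H_k=H_k+O(D_k)$. Also $G_k=H_k(x_k-\bar x_k)+O(D_k^2)$, so the component of $y_k$ in $\ker H_k$ is $O(D_k|y_k|)$. Consequently
\begin{equation}\label{vec}
|y_{k+1}-(I-h_kN_k)y_k|\le\epsilon_kh_k|y_k|
\end{equation}
for a deterministic sequence $\epsilon_k$ that decays geometrically.

\emph{Step 4: tightness.} Let $\zeta_k=\bigl|1/h_k-\langle y_k,N_ky_k\rangle/|y_k|^2\bigr|$. By Lemma 3, $\PP(\zeta_k\le\ell\mid\mathcal F_k)\le C\ell$. The Borel--Cantelli lemma shows that, almost surely, $\zeta_k\ge k^{-2}\ge2\epsilon_k$ for large $k$. For large $k$, \eqref{vec} and $h_k|y_k|\ge1$ then give
$$\zeta_k/2\le|y_{k+1}|\le(1-\alpha\beta/2)|y_k|+C/|y_k| .$$
The variables $\zeta_k^{-1/4}$ have bounded conditional second moments. By the martingale strong law, their running averages are almost surely bounded. The last display shows that the same holds for $|y_k|^{-1/4}$ and then for $|y_k|^{1/4}$. It also shows that $|y_k|=O(k^2)$ almost surely.

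\emph{Step 5: the rate.} Almost surely, the empirical laws of $(y_k,\xi_k)$ are tight on $(\R^p\setminus\{0\})\times[\frac12,\frac32]$. Apply the martingale strong law to a countable dense family of compactly supported continuous functions. It shows that, almost surely, every limit is the product of some law $\nu$ with the uniform law.

Fix such a run. By \eqref{vec}, each such $\nu$ is invariant for $y\mapsto(I-hN_\infty)y$. The norms of the components of $y$ in the eigenspaces of $N_\infty$ follow \eqref{chain}. By Lemma 4, $|y|$ has under $\nu$ the law of the absolute value of a Cauchy variable with random scale $S\le\sqrt{3/2}$. Formula \eqref{poisson} gives
$$\int\log\Bigl(1+\frac{\alpha\beta}{2|y|^2}\Bigr)d\nu=2\,\E\log\Bigl(1+\frac{\sqrt{\alpha\beta/2}}S\Bigr)\ge2\log\Bigl(1+\sqrt{\frac{AB}{60}}\Bigr)\ge\frac{\sqrt{AB}}5 .$$
The integrand is nonnegative and continuous. Therefore
$$\liminf_{k\to\infty}\frac1k\log\frac{\hat D_0}{\hat D_k}=\liminf_{k\to\infty}\frac1k\sum_{l<k}\log(1+\alpha\beta h_l)\ge\frac{\sqrt{AB}}5 .$$
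Finally, $D_k\le|G_k|/B=C\hat D_k|y_k|$ and $|y_k|=O(k^2)$. \qed

\section{A test problem}
We prove Theorem \ref{lower} by following the algorithm on diagonal matrices. Let $\mu=1/\tau$ be small, and take
$$U_k=\operatorname{diag}(1+x_k,\sqrt\mu+z_k),\qquad z_0=\mu^{3/2}/200,\qquad t_k=\frac{2|x_k|}{\sqrt{3\mu}\,|z_k|}.$$
We choose $x_0>0$ with $t_0\le1$, so \eqref{init} holds and $D_0\le(1+\mu)z_0$. By \eqref{descent}, the iterates remain positive and diagonal, and $D_k^2=x_k^2+z_k^2$. Direct calculation gives
$$x_{k+1}=(1-\theta_kh_k)x_k,\qquad z_{k+1}=(1-\theta_k'\mu h_k)z_k,\qquad h_k=20\alpha_k+\xi_kq_k .$$
Here $\theta_k$, $\theta_k'$ and $q_k$ are continuous functions of $U_k$, with
$$\theta_k,\theta_k'=\tfrac1{10}+O(\mu),\qquad q_k=(1+O(\mu))\frac{1+\frac34\mu t_k^2}{t_k^2+\frac43\mu}.$$
In particular, $0<\theta_k'\mu h_k\le\frac15$. Since $D_k\ge z_k$, we get
\begin{equation}\label{slow}
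\log(D_0/D_k)\le C\mu\sum_{l<k}h_l .
\end{equation}

\subsection{With exact estimates}
For $t_k\in I=[0.2,0.3]$ we have
$$t_{k+1}=|0.9t_k-0.1/t_k|+O(\mu).$$
Thus $t_k=0.2$ gives $t_{k+1}>0.3$, and $t_k=0.3$ gives $t_{k+1}<0.2$. The iterates depend continuously on $t_0$. By induction and the intermediate value theorem, there are nested compact intervals $I=I_0\supset I_1\supset\cdots$ such that $t_0\mapsto t_k$ maps $I_k$ onto $I$.

Choose $t_0$ in their intersection. Then $h_k\le C$ for every $k$, and \eqref{slow} gives $\log(D_0/D_k)\le Ck/\tau$. This proves (a).

\subsection{With noisy estimates}
Take $t_0=1$. We always have $t_{k+1}\ge|1-\theta_kh_k|t_k$. If $t_k\ge\sqrt\mu$, then $h_kt_k\ge c$, so Lemma 3 gives $\PP(t_{k+1}\le\ell\mid\mathcal F_k)\le C\ell$. If $t_k<\sqrt\mu$, then $h_k\ge c/\mu$, so $t_{k+1}\ge2t_k$. Hence
$$\PP(t_{k+1}\le\ell)\le C\ell+\PP(t_k\le\ell/2).$$
By induction, $\PP(t_k\le\ell)\le2C\ell$ for all $k$ and $\ell$. It follows that
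$$\E h_k\le C+C\,\E\frac1{t_k^2+\mu}\le C+C\int_0^\infty\frac{\ell^2\,d\ell}{(\ell^2+\mu)^2}\le\frac C{\sqrt\mu}.$$
By \eqref{slow} and Markov's inequality,
$$\PP(T_\varepsilon\le k)\le\frac{Ck}{\sqrt\tau\log(1/\varepsilon)}.$$
This proves (b). \qed

\section{Conclusion}
The estimation errors tolerated in [1] can change the order of convergence. For rank-two factorization in the local basin, the worst-case complexity is $\Theta(\tau\log(1/\varepsilon))$ with exact distances and $\Theta(\sqrt\tau\log(1/\varepsilon))$ in expectation with independent uniform errors. At every fixed rank, the gain over the FGD bound grows without limit as $\tau\to\infty$. The same mechanism gives an accelerated asymptotic rate, without a distance oracle, on all $C^3$ problems that satisfy the regularity condition. It remains open whether the memoryless rule \eqref{rule} has a finite-time bound of order $\sqrt{\kappa\tau}$, up to logarithms, for every spectrum.

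\end{document}
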